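\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ii}{\mathrm i}
\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\newcommand{\bu}{\mathbf u}\newcommand{\bw}{\mathbf w}
\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}\newcommand{\bU}{\mathbf U}
\newcommand{\bW}{\mathbf W}\newcommand{\bE}{\mathbf E}

\title{How Close Can a Distributed Estimator Come to the Centralized One
at the K\"orner--Marton Rate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two terminals compress $n$ samples of a dependent binary or $M$-ary symmetric
source pair into fixed-length messages, and a fusion center estimates the
parameter of the pair. El Gamal and Lai showed that the centralized estimate can
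be reproduced when both rates exceed the conditional entropy $H$. We determine
what is possible at this threshold. For messages of $nH+b_X\sqrt n$ and
$nH+b_Y\sqrt n$ nats, we find the exact limit, over all codes, of the largest
probability of coming within $a\,n^{-3/4}(\ln n)^{-1/2}$ of the centralized
estimate, for every $a\ge0$. At rate exactly $H$, the limit is $1/2$ for $a=0$,
is less than one for every $a$, and tends to one as $a\to\infty$. Hence
$n^{-3/4}(\ln n)^{-1/2}$ is the scale of the unavoidable gap between the two
estimators. When one source is available uncompressed, we also find the limit for
dependent, strictly positive one-parameter exponential families on finite
alphabets, under a nondegeneracy condition on the sufficient statistic.
\end{abstract}

\section{Introduction}\label{sec:intro}
A distributed estimator is judged against the centralized estimator, which sees
all the data. The comparison is most delicate when the terminals observe
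different components of each sample and the parameter describes only the
dependence between the components~\cite{han}. In that case no terminal can learn
anything on its own.

El Gamal and Lai~\cite{el,el2} studied this setting for symmetric sources. Their
terminals apply a common linear map, as in the scheme of K\"orner and
Marton~\cite{km}, and their fusion center recovers the modulo sum of the
observations with a universal decoder~\cite{csiszar}. If both rates exceed
$H=H(X|Y)$, the fusion center obtains the centralized estimate with exponentially
small error probability, although the sum rate may be below that of Slepian and
Wolf~\cite{sw}. This scheme recovers a whole sequence in order to report one
number. We therefore ask: how far can the messages be shortened, and at what cost
in accuracy?

Earlier work gives partial answers. Ahlswede and Csisz\'ar~\cite{ac} proved that
computing the Hamming distance \emph{exactly}, with \emph{vanishing} error
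probability, requires rate $H(X|Y)$. Kuzuoka and Watanabe~\cite{kw1,kw2} extended
this to sources with memory, to moderate deviations, and to other functions.
These arguments change one symbol of $Y^n$ and observe the change in the output,
so they do not apply once the output is only approximate. For approximate
outputs, the lower bounds for Gap-Hamming~\cite{cr} and for correlation
estimation~\cite{hlps} show that accuracy $n^{-1/2}$ takes a linear number of
bits, with constants that do not reach $H$. The optimal Fisher information is
known for one-bit messages~\cite{cwy}. Second-order coding rates have been
studied for Slepian--Wolf coding~\cite{tk} and Wyner--Ziv
coding~\cite{lili,zhou}, where the decoder has to output a sequence. We know of
no second-order converse for a decoder that outputs a single estimate.

In this paper, we answer the question exactly for dependent symmetric sources
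when the message lengths are within $O(\sqrt n)$ of $nH$. The answer can be
described by an optimal code. Each terminal alters about $\sqrt n/\ln n$ of its
observations, so that its syndrome falls in a short list. Each alteration saves
$\frac12\ln n$ nats and adds a fixed amount of variance to the recovered
statistic. Our main contribution is the converse, which shows that no code,
linear or not, makes a better exchange, and that the variances added by the two
terminals cannot cancel. It also gives the dispersion of exact distributed
computation of the Hamming distance.

Several ingredients are borrowed. Quantization followed by a common linear map
appears in~\cite{kp}. The passage to a spread family in Lemma~\ref{lem:cells} is
the standard step from work on sunflowers~\cite{alwz}, and the change of measure
in \eqref{eq:plant} is in the spirit of~\cite{mnsz}. Bounding a list by
near-orthogonality of characters is familiar from~\cite{gl}. The new steps are a
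list decoding argument across all noise scales, whose total cost is bounded by
one martingale (Lemma~\ref{lem:pack}), and a conditional central limit theorem
for what the encoder leaves undescribed (Lemma~\ref{lem:clt}).

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:binary} solves the
binary symmetric case, and Section~\ref{sec:ext} treats larger alphabets.
Section~\ref{sec:num} evaluates the limit, and Section~\ref{sec:concl} states
what remains open.

\section{Problem Formulation}\label{sec:form}
Let $(\bX,\bY)=\{(X_i,Y_i)\}_{i=1}^n$ be i.i.d.\ with PMF $P=P_\theta$ on a
finite set $\mathcal X\times\mathcal Y$. We consider one-parameter exponential
families with sufficient statistic $s(x,y)$, parameterized by
$\theta=\E[s(X,Y)]$. The centralized minimum variance unbiased estimator is
\[
\hat\theta_c=T/n,\qquad T=T(\bX,\bY)=\sum_{i=1}^n s(X_i,Y_i).
\]
Terminal $A$ sends $g_1(\bX)$, terminal $B$ sends $g_2(\bY)$, and terminal $C$
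outputs $\hat\theta=\psi(g_1(\bX),g_2(\bY))$. We write $\hat T=n\hat\theta$.
Entropies are in nats and $H=H_\theta(X|Y)$. For fixed real $b_X,b_Y$, the
numbers of messages must satisfy
\begin{equation}\label{eq:len}
\ln\|g_1\|\le nH+b_X\sqrt n,\qquad \ln\|g_2\|\le nH+b_Y\sqrt n .
\end{equation}
Put $\Delta=n^{1/4}(\ln n)^{-1/2}$. For $a\ge0$, our figure of merit is
\[
p_n(a)=\max \Pr\big(|\hat\theta-\hat\theta_c|\le a\,n^{-3/4}(\ln n)^{-1/2}\big)
=\max\Pr\big(|\hat T-T|\le a\Delta\big),
\]
where the maximum is over all $(g_1,g_2,\psi)$ that satisfy \eqref{eq:len}.
Randomized codes do no better, since their randomness can be fixed. We allow the
code to depend on $\theta$, so the converse holds at each single value of the
parameter. This does not trivialize the problem, because $\hat\theta_c-\theta$
is of order $n^{-1/2}$.

Our standing assumption is
\begin{equation}\label{eq:A}
P(x,y)>0\ \text{ for all }x,y,\qquad
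c:=\min_{x\ne u}\Var\big[s(x,Y)-s(u,Y)\,\big|\,X=x\big]>0 .
\end{equation}

The letters $N,N_1,N_2$ denote standard normal variables independent of
everything else, and $\Phi$ is their distribution function. We put
\[
\Gamma_a(v)=\Pr(\sqrt v\,|N|\le a),\qquad
\iota=-\ln P(\bX|\bY),\qquad G=(\iota-nH)/\sqrt n .
\]
Hamming distance is $d(\cdot,\cdot)$, and $t^+=\max(t,0)$. The memoryless channel
$\mathsf N_\delta$ replaces each symbol by a uniform one with probability
$\delta$ and otherwise keeps it. The letter $K$ denotes constants that do not
depend on $n$ or on the code and may change from line to line.

We use the continuity theorem for moment generating functions~\cite{curtiss} in
the following form. If $\E e^{\alpha\xi_n}\to e^{\alpha^2/2}$ for every rational
$\alpha$, then the distribution function of $\xi_n$ tends to $\Phi$ uniformly.
By a diagonal argument, a prescribed uniform accuracy is therefore guaranteed by
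sufficient closeness at finitely many values of $\alpha$.

\section{Binary Symmetric Case}\label{sec:binary}
Let $X$ be a uniform bit and let $Y=X\oplus Z$, where $Z$ is independent of $X$
and $\Pr(Z=1)=\theta$. This is the binary family of~\cite{el} with the two values
of $Y$ exchanged. Here $T=d(\bX,\bY)$, $H=H(Z)$, and $\iota=-\ln P(\bZ)$. The
constant in \eqref{eq:A} and the variance of $G$ are
\[
c=4\theta(1-\theta),\qquad V=\theta(1-\theta)\ln^2\frac{1-\theta}{\theta}.
\]

\begin{theorem}\label{thm:main}
Let $\theta\in(0,1)$ and $\theta\ne1/2$. For all real $b_X,b_Y$ and all $a\ge0$,
\begin{equation}\label{eq:F}
\lim_{n\to\infty}p_n(a)=F(a):=\sup_{t\in\mathbb R}\
\Phi\Big(\frac t{\sqrt V}\Big)\,
\Gamma_a\Big(2c\big[(t-b_X)^++(t-b_Y)^+\big]\Big).
\end{equation}
In particular, the largest probability of computing $T$ exactly tends to
$F(0)=\Phi(\min(b_X,b_Y)/\sqrt V)$.
\end{theorem}

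\begin{corollary}\label{cor}
Let $\theta$ be as above, and let both rates be at most $H$, that is,
$b_X=b_Y=0$.
\begin{enumerate}
\item For a positive sequence $\omega_n$, there are codes with
$\omega_n(\hat\theta-\hat\theta_c)\to0$ in probability if and only if
$\omega_n=o(n^{3/4}\sqrt{\ln n})$.
\item The smallest value of $\E(\hat T-T)^2$, and the smallest loss of Fisher
information at $\theta$ in passing from the data to the messages, are both
$\Omega(\sqrt n/\ln n)$ and $O(\sqrt{n/\ln n})$.
\end{enumerate}
\end{corollary}

The theorems of~\cite{el} are stated for rates $R\ge H$, but their proofs need
$R>H$. At $R=H$, Theorem~\ref{thm:main} shows that no code recovers even the
weight of $\bZ$ with limiting probability above $1/2$. The second part of the
corollary shows that the centralized variance index is nevertheless attained
there, by a different code.

Step 1 constructs the code. Steps 2--4 analyze an arbitrary encoder. They use
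only \eqref{eq:A}, and we write them for general alphabets because
Section~\ref{sec:ext} needs them again. Step 5 combines the two encoders.

\subsection{Step 1: Constructing the code}
Fix $t$, $u>(t-b_X)^+$ and $v>(t-b_Y)^+$. Let $k_X=\lceil2u\Delta^2\rceil$,
$k_Y=\lceil2v\Delta^2\rceil$ and $k=k_X+k_Y$. Note that $k=o(\sqrt n)$.

\noindent\textbf{Code generation}: Draw a uniformly random linear map $h$ from
$\mathbb F_2^n$ to a space $\mathcal S$ with $\ln|\mathcal S|=nH+t\sqrt n+O(1)$.
For terminal $A$, draw a list of $\lfloor e^{nH+b_X\sqrt n}\rfloor$ independent
uniform elements of $\mathcal S$. Draw a list for $B$ independently, with $b_Y$
in place of $b_X$.

\noindent\textbf{Encoding}: Terminal $A$ sends the position of the first entry in
its list that equals $h(\bX\oplus\bE_X)$ for some $\bE_X$ of weight $k_X$.
Terminal $B$ acts in the same way, with a vector $\bE_Y$ of weight $k_Y$.

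\noindent\textbf{Decoding}: Terminal $C$ adds the two entries and obtains
$h(\bZ')$, where $\bZ'=\bZ\oplus\bE_X\oplus\bE_Y$. It picks a preimage whose type
has least entropy. If that preimage has weight $T'$, it outputs
$\hat T=T'-k(1-2T'/n)$.

\noindent\textbf{Analysis}: By the union bound, $h$ is injective on the vectors
of weight at most $k$, except with probability $e^{-\Omega(n)}$. Since
$\binom n{k_X}\ge n^{k_X/2}\ge e^{u\sqrt n}$, terminal $A$ then finds no suitable
entry with probability at most $\exp(-e^{(b_X+u-t)\sqrt n-O(1)})$. When it finds
one, $\bE_X$ is uniform on the vectors of weight $k_X$, given $(\bX,\bY,h)$. The
same holds for $B$. On the exceptional events, define the affected vectors by
fresh uniform draws. Then $\bE_X,\bE_Y,h$ and $(\bX,\bY)$ are independent.

The entropy of the type of $\bZ'$ is at most
$-\frac1n\ln P(\bZ')\le(\iota+Kk)/n$. Hence at most $(n+1)e^{\iota+Kk}$ sequences
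compete with $\bZ'$. Given $(\bZ,\bE_X,\bE_Y)$, the probability that one of them
has the same image under $h$ is at most
\begin{equation}\label{eq:dec}
\exp\big((G-t)\sqrt n+O(k+\ln n)\big).
\end{equation}
When encoding and decoding succeed,
\begin{equation}\label{eq:err}
\hat T-T=\Big[\sum_{i\in I}(1-2Z_i)-k(1-2\theta)\Big]+2k\Big(\frac{T'}n-\theta\Big),
\end{equation}
where $I$ is the support of $\bE_X\oplus\bE_Y$ and $T'$ is the weight of $\bZ'$.
The last term has mean square $O(k^2/n)=o(1)$. The size of the intersection of
the two supports also has mean square $o(1)$, so $|I|=k$ with probability tending
to one. The summands have mean $1-2\theta$ and variance $c$. Up to $o(1)$, the
variable $G$ depends only on the coordinates outside $I$. Thus $G$ and the right
side of \eqref{eq:err} divided by $\Delta$ converge jointly to independent
centered normal variables, with variances $V$ and $2c(u+v)$. For $a>0$ this gives
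\[
\liminf p_n(a)\ge\Phi(t/\sqrt V)\,\Gamma_a(2c(u+v)).
\]
Optimizing over $t,u,v$ yields $\liminf p_n(a)\ge F(a)$. For $a=0$, take
$t<\min(b_X,b_Y)$, send $h(\bX)$ and $h(\bY)$, and use \eqref{eq:dec} with $k=0$.

\subsection{Step 2: Partitioning the bins of an encoder}
Let $g_1$ be any encoder, and put $r=\lfloor\Delta^2\ln\ln n\rfloor$ and
$\beta=1/\ln n$. The next lemma assigns to each sequence a radius, which will
play the role of the number of altered symbols.

\begin{lemma}\label{lem:cells}
There is a partition of $\mathcal X^n$ into cells, each with a center
$\bu\in\mathcal X^n$ and a radius $k\le r$, such that the following hold.
\begin{enumerate}
\item[(a)] On a cell, $g_1(\bx)$ and the joint type of $(\bx,\bu)$ are constant,
and $\mathcal D(\bx)=\{i:x_i\ne u_i\}$ has size $k$.
\item[(b)] If $\bX$ is uniform on a cell, then
$\Pr(I\subseteq\mathcal D(\bX))\le(|\mathcal X|\beta)^{|I|}$ for every set $I$.
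\item[(c)] For each message $m$ and each $k$, any Hamming ball of radius $r$
contains at most $\exp(\frac k2\ln n+o(\sqrt n))$ sequences that have message $m$
and lie in cells of radius $k$. The term $o(\sqrt n)$ depends only on $n$ and
$|\mathcal X|$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
We remove cells from each bin $g_1^{-1}(m)$ one at a time. Choose a ball of
radius $r$ that contains the largest number, say $n_0$, of remaining sequences.
Let $\bu'$ be its center. Group these sequences by their joint type with $\bu'$,
and let $\mathcal B$ be the largest group.

Call an assignment of symbols to a set $I$ of positions a \emph{pattern} if it
differs from $\bu'$ everywhere on $I$. Call it \emph{frequent} if at least
$\beta^{|I|}|\mathcal B|$ members of $\mathcal B$ follow it. The empty pattern is
frequent. Choose a frequent pattern on a largest set $I_0$; then $|I_0|\le r$.
The new cell $\mathcal C$ consists of the members of $\mathcal B$ that follow
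this pattern. Its center $\bu$ is $\bu'$ overwritten by the pattern.

Property (a) is immediate. In (b), the probability is zero if $I$ meets $I_0$.
Otherwise, maximality of $I_0$ shows that each pattern on $I$ is followed by at
most a fraction $\beta^{|I|}$ of $\mathcal C$. For (c), observe that
\[
n_0\,\beta^r(n+1)^{-|\mathcal X|^2}\le|\mathcal C|\le\binom nk|\mathcal X|^k,
\qquad
\ln\binom nk\le\frac k2\ln n+r\ln\frac{e\sqrt n}r .
\]
Hence $\ln n_0\le\frac k2\ln n+o(\sqrt n)$. Apply this at the first removal of a
cell of radius $k$ from the bin. At that moment all the sequences counted in (c)
are still present, and no ball of radius $r$ contains more than $n_0$ of them.
\end{IEEEproof}

From now on $\mathcal C_X$, $\bU_X$ and $k_X$ denote the cell of $\bX$, its
center and its radius. We put $\kappa_X=k_X/(2\Delta^2)$, so that
$\frac{k_X}2\ln n=\kappa_X\sqrt n$. By (a), $\bX$ is uniform on its cell given
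$\mathcal C_X$.

\subsection{Step 3: Bounding the saving in message length}
We show that, when the estimate is accurate, the message can be shorter than
$\iota$ only by what the radius accounts for.

\begin{lemma}\label{lem:pack}
Assume \eqref{eq:A}, and let $\hat T$ be any function of $(g_1(\bX),\bY)$. For
fixed $a,\epsilon>0$,
\[
\Pr\Big(|\hat T-T|\le a\Delta,\ \
\iota>\ln\|g_1\|+(\kappa_X+\epsilon)\sqrt n\Big)\to0 .
\]
\end{lemma}

\begin{IEEEproof}
Fix $\gamma\in(0,1)$. We show that the upper limit is at most $\gamma$. In this
proof, constants may depend on $a$ and $\gamma$.

\noindent\textbf{Intermediate observations}: Let $\Lambda\ge2$ be a constant to
be chosen. Put $\delta_0=\frac12\min P(y|x)$, $\delta_j=\delta_0\Lambda^{-j}$ for
$j<J$, and $\delta_J=0$. Here $J=O(\ln n)$ is the least integer with
$\delta_0\Lambda^{-(J-1)}\le1/n$. Define the channels
\[
P_j(w|x)=\frac{P(w|x)-\delta_j/|\mathcal Y|}{1-\delta_j}\ \ge\delta_0 .
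\]
Form a Markov chain $\bX\to\bW_0\to\dots\to\bW_J=\bY$ as follows. The first step
is $P_0$. The step from $\bW_j$ to $\bW_{j+1}$ is $\mathsf N_{\delta'_j}$, with
$\delta'_j=(\delta_j-\delta_{j+1})/(1-\delta_{j+1})\in[\delta_j/2,\delta_j]$.
Then the channel from $\bX$ to $\bW_j$ is $P_j$, and the channel from $\bW_j$ to
$\bY$ is $\mathsf N_{\delta_j}$.

For $\bx,\bx'$ at distance $d$, let $D(\by)=T(\bx,\by)-T(\bx',\by)$. By
\eqref{eq:A}, this is a sum of $d$ nonconstant functions of single coordinates.
Let $\bY'$ be the output of $\mathsf N_\delta$ on a fixed input. Each summand
$\xi$ of $D(\bY')$ has variance between two positive constant multiples of
$\delta$. If $\xi'$ is an independent copy and $|\omega|$ is below a constant,
then
$|\E e^{\ii\omega\xi}|^2=\E\cos\omega(\xi-\xi')\le1-\frac12\omega^2\Var\,\xi$.
Hence, with positive constants $c_1,K_1$ that depend only on $s$,
\begin{equation}\label{eq:basic}
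|\E e^{\ii\omega D(\bY')}|^2\le e^{-c_1\omega^2\delta d},\qquad
\Var\,D(\bY')\le K_1\delta d .
\end{equation}

\noindent\textbf{A martingale}: Let $L=\lceil4/\gamma\rceil$, $\eta=\gamma/4$ and
$\mathcal L=\{l/(aL):1\le l<L\}$. For $\lambda\in\mathcal L$ define
\begin{align*}
\Psi_j^\lambda(\bx,\bw)&=\E\big[e^{\ii\lambda(\hat T(g_1(\bx),\bY)-T(\bx,\bY))/\Delta}
\,\big|\,\bW_j=\bw\big],\\
v_j^\lambda(\bx,\bw)&=\Var\big[\Psi_{j+1}^\lambda(\bx,\bW_{j+1})\,\big|\,\bW_j=\bw\big].
\end{align*}
The sequence $\Psi_j^\lambda(\bX,\bW_j)$ is a martingale bounded in modulus by
one. Its increments are orthogonal, so $v_j=\sum_\lambda v_j^\lambda(\bX,\bW_j)$
satisfies
\begin{equation}\label{eq:mart}
v_j\le L,\qquad\sum_{j<J}\E v_j\le L .
\end{equation}

Let $\mathcal E=\{|\hat T-T|\le a\Delta\}$. For $j<J$, let $\mathcal G_j$ be the
event $\Pr(\mathcal E|\bX,\bW_j)\ge\gamma$, and let $\mathcal G_J$ be the sure
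event. Conditioning on the first $j$ at which $\mathcal G_j$ fails gives
\begin{equation}\label{eq:stop}
\Pr\Big(\mathcal E\setminus\bigcap_j\mathcal G_j\Big)\le\gamma .
\end{equation}
The Fej\'er kernel $|\frac1L\sum_{l=0}^{L-1}e^{\ii lz/(aL)}|^2$ is nonnegative,
and it is at least $1/2$ for $|z|\le a$. It is a convex combination of the
functions $e^{\pm\ii\lambda z}$, $\lambda\in\mathcal L$, and the constant $1$,
which has weight $1/L\le\gamma/4$. Evaluate it at $z=(\hat T-T)/\Delta$ and take
the expectation given $(\bX,\bW_j)$. This shows that on $\mathcal G_j$, $j<J$,
some $\lambda\in\mathcal L$ has $|\Psi_j^\lambda(\bX,\bW_j)|\ge\eta$.

\noindent\textbf{Short lists}: Fix $j<J$, $\lambda\in\mathcal L$, a message $m$
and a value $\bw$ of $\bW_j$. We work under the conditional law given
$\bW_j=\bw$, and omit $\lambda$ and $\bw$ from the notation where possible. Put
\[
\mathcal A=\{\bx:g_1(\bx)=m,\ |\Psi_j(\bx)|\ge\eta\},\qquad
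z(\bx,\bx')=\lambda^2\delta_j\,d(\bx,\bx')/\Delta^2,
\]
and define $z_0$ by $e^{-c_1z_0/2}=\eta^2/2$.

Suppose first that $n_1$ members of $\mathcal A$ have $z>z_0$ for every pair. The
functions $e^{\ii\lambda T(\bx,\bY)/\Delta}$ are unit vectors in $L^2$. By
\eqref{eq:basic}, their pairwise inner products have modulus at most $\eta^2/2$.
Each has an inner product of modulus at least $\eta$ with the unit vector
$e^{\ii\lambda\hat T(m,\bY)/\Delta}$. Adding them with suitable phases gives
$n_1^2\eta^2\le n_1+n_1^2\eta^2/2$. Thus $n_1\le2/\eta^2$.

Suppose next that $\bx,\bx'\in\mathcal A$ have $z=z(\bx,\bx')\le z_0$. Let
$\zeta=\exp(\ii\lambda\E[D(\bY)|\bW_{j+1}]/\Delta)$. The variance bound in
\eqref{eq:basic} and $\delta_{j+1}\le\delta_j/\Lambda$ give
\[
|\Psi_{j+1}(\bx',\bW_{j+1})-\zeta\,\Psi_{j+1}(\bx,\bW_{j+1})|\le\sqrt{K_1z/\Lambda}.
\]
By the triangle inequality in $L^2$,
\[
\eta\sqrt{1-|\E\zeta|^2}\le\|\Psi_j(\bx')-\zeta\,\Psi_j(\bx)\|_2
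\le\sqrt{v_j^\lambda(\bx)}+\sqrt{v_j^\lambda(\bx')}+\sqrt{K_1z/\Lambda}.
\]
Now $\E[D(\bY)|\bW_{j+1}]$ equals $(1-\delta_{j+1})D(\bW_{j+1})$ plus a constant.
So \eqref{eq:basic} gives $1-|\E\zeta|^2\ge1-e^{-c_1z/4}\ge c_2z$, where $c_2>0$
depends only on $c_1$ and $z_0$. We choose $\Lambda=\max(2,4K_1/(\eta^2c_2))$.
The last term above is then at most half of the left side, and therefore
\begin{equation}\label{eq:close}
z(\bx,\bx')\le K\big(v_j^\lambda(\bx)+v_j^\lambda(\bx')\big).
\end{equation}

Scan $\mathcal A$ in order of increasing $v_j^\lambda$. Keep a sequence if it has
$z>z_0$ with every sequence kept earlier. At most $2/\eta^2$ sequences are kept.
By \eqref{eq:close}, every $\bx\in\mathcal A$ has $z\le Kv_j^\lambda(\bx)$ with
one of them. Let $\mathcal U_j(m,\bw)$ consist of the sequences kept for all
$\lambda\in\mathcal L$, together with one arbitrary fixed sequence. Let
$\mathcal U_J$ consist of that fixed sequence alone. Let $\bU_j$ be a member of
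$\mathcal U_j(g_1(\bX),\bW_j)$ nearest to $\bX$. We have shown that
\begin{equation}\label{eq:list}
|\mathcal U_j(m,\bw)|\le K,\qquad
\delta_j\,d(\bX,\bU_j)\le K\Delta^2v_j\quad\text{on }\mathcal G_j,\ j<J .
\end{equation}
In particular, $d(\bX,\bU_0)\le r$ on $\mathcal G_0$ when $n$ is large.

\noindent\textbf{Running the chain backward}: Let $Q_j(\bw|\bw',\bx)$ be the law
of $\bW_j$ given $\bW_{j+1}=\bw'$ and $\bX=\bx$. It is a product law. Put
\[
\xi_j=\ln\frac{Q_j(\bW_j|\bW_{j+1},\bX)}{Q_j(\bW_j|\bW_{j+1},\bU_{j+1})}.
\]
Only coordinates at which $\bX$ and $\bU_{j+1}$ differ contribute to $\xi_j$. A
coordinate with symbols $x,u,w,w'$ contributes
\[
\ln\frac{P_j(w|x)}{P_{j+1}(w'|x)}-\ln\frac{P_j(w|u)}{P_{j+1}(w'|u)}.
\]
This is bounded, and it is $O(\delta_j)$ if $w=w'$. Given $(\bX,\bW_{j+1})$, the
case $w\ne w'$ has probability at most $\delta_j/\delta_0$. Both $\bU_{j+1}$ and
$\mathcal G_{j+1}$ are determined by $(\bX,\bW_{j+1})$. Hence \eqref{eq:mart} and
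\eqref{eq:list} give
\begin{equation}\label{eq:xi}
\sum_{j<J}\E\big[|\xi_j|\mathbf 1_{\mathcal G_{j+1}}\big]
\le K\sum_{j<J}\delta_j\E\big[d(\bX,\bU_{j+1})\mathbf 1_{\mathcal G_{j+1}}\big]
=O(\Delta^2)=o(\sqrt n).
\end{equation}
Here we used $\delta_j=\Lambda\delta_{j+1}$ for $j<J-1$, and $\delta_{J-1}\le1/n$
for the last term.

\noindent\textbf{Counting}: Let $\mathcal H$ be the event that all $\mathcal G_j$
hold, that $\sum_j\xi_j\le\epsilon\sqrt n/2$, and that
$\iota>\ln\|g_1\|+(\kappa_X+\epsilon)\sqrt n$. Consider an outcome
$(\bx,\bw_0,\dots,\bw_J)$ in $\mathcal H$, with message $m$, radius $k$ and
$\by=\bw_J$. Its probability is
\[
P(\by)\,e^{-\iota}\prod_{j<J}Q_j(\bw_j|\bw_{j+1},\bx)
\le\frac{P(\by)\,e^{-\frac k2\ln n-\epsilon\sqrt n/2}}{\|g_1\|}
\prod_{j<J}\ \sum_{\bu\in\mathcal U_{j+1}(m,\bw_{j+1})}Q_j(\bw_j|\bw_{j+1},\bu).
\]
The right side depends on $\bx$ only through $(m,k)$. Given $(m,k,\bw_0)$, the
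sequence $\bx$ lies within distance $r$ of $\mathcal U_0(m,\bw_0)$. By
Lemma~\ref{lem:cells}(c), it has at most $\exp(\frac k2\ln n+o(\sqrt n))$
possible values. Now sum over $\bx,\bw_0,\dots,\bw_{J-1},\by,m,k$, in this order.
We obtain
\[
\Pr(\mathcal H)\le(r+1)K^Je^{-\epsilon\sqrt n/2+o(\sqrt n)}\to0 .
\]
Together with \eqref{eq:stop}, \eqref{eq:xi} and Markov's inequality, this proves
the lemma.
\end{IEEEproof}

\subsection{Step 4: Identifying the error caused by a cell}
Define
\[
S_X=T(\bX,\bY)-T(\bU_X,\bY)-\mu_X,
\]
where $\mu_X$ is chosen so that $\E[S_X|\bX]=0$. Given $\bX$, this is a sum of
$k_X$ independent bounded variables. By Lemma~\ref{lem:cells}(a), its conditional
law, its conditional variance $\sigma_X^2$ and $\mu_X$ depend only on
$\mathcal C_X$. By \eqref{eq:A},
\begin{equation}\label{eq:sigma}
\sigma_X^2\ge ck_X=2c\kappa_X\Delta^2 .
\end{equation}

We show that $S_X$ remains normal when the cell and $\bY$ are revealed. For use
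in Step 5, we also reveal a slightly noisy copy of $\bX$. Let
$\tau=(\ln\ln n)^{-2}$, let $\tilde\bX$ be the output of an independent channel
$\mathsf N_\tau$ on input $\bX$, and let $\mathcal F_X$ be the $\sigma$-field
generated by $(\mathcal C_X,\bY,\tilde\bX)$.

\begin{lemma}\label{lem:clt}
Assume \eqref{eq:A} and fix $a,\epsilon>0$. Uniformly over all
$\mathcal F_X$-measurable events $\mathcal E$ and real variables $\Xi$,
\[
\Pr\big(\mathcal E,\ |\Xi-S_X|\le a\Delta\big)
\le\Pr\big(\mathcal E,\ |\Xi-\sigma_XN|\le(a+\epsilon)\Delta\big)+o(1).
\]
\end{lemma}

\begin{IEEEproof}
Condition on a cell with center $\bu$ and radius $k$, and drop the subscript $X$.
All estimates below are uniform over cells. If $k\le\Delta$, then
$\E(S-\sigma N)^2=O(\Delta)$, and Chebyshev's inequality gives the claim. Assume
$k>\Delta$.

\noindent\textbf{Tilting}: For $\alpha$ in a fixed bounded interval, let
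$\Pr_\alpha$ have density $e^{\alpha S/\sigma}/\E e^{\alpha S/\sigma}$. The law of
$S$ given $\bX$ is constant on the cell, so $\bX$ is still uniform under
$\Pr_\alpha$. Given $\bX$, the sequences $\bY$ and $\tilde\bX$ are still
independent and have product laws. Only the laws $q_i$ of $Y_i$ for
$i\in\mathcal D(\bX)$ change, and $\partial_\alpha q_i=O(k^{-1/2})$. For large
$n$, the function $q_i'=(q_i-\delta_0/|\mathcal Y|)/(1-\delta_0)$ is a PMF. We may
therefore generate $\bY$ by applying $\mathsf N_{\delta_0}$ to a sequence $\bW$.
Given $\bX$, the coordinates of $\bW$ are independent, with laws $q_i'$ on
$\mathcal D(\bX)$ and $P_0(\cdot|X_i)$ elsewhere. Here $\delta_0$ and $P_0$ are
as in Step 3.

Let $\varphi(\by,\tilde\bx)$ take values in $[-1,1]$. Let
$\bar\varphi(\bw,\tilde\bx)$ be its mean when $\by$ is drawn from
$\mathsf N_{\delta_0}(\cdot|\bw)$. Let $o_i(\bw,\tilde\bx)$ be the oscillation of
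$\bar\varphi$ as $w_i$ varies; it does not depend on $w_i$. Under the product law
$\mathsf N_{\delta_0}(\cdot|\bw)$, Bessel's inequality gives
$\sum_i\Var\,\E[\varphi|Y_i]\le1$. Moreover, $o_i$ is at most the oscillation of
$\E[\varphi|Y_i]$, and each value of $Y_i$ has probability at least
$\delta_0/|\mathcal Y|$. Hence $\sum_io_i^2\le K$ at every point. Since
$\partial_\alpha q_i'$ sums to zero, the product rule gives
\begin{equation}\label{eq:der}
\Big|\frac{d}{d\alpha}\E_\alpha\varphi(\bY,\tilde\bX)\Big|
\le\frac K{\sqrt k}\,\E_\alpha\sum_{i\in\mathcal D(\bX)}o_i(\bW,\tilde\bX).
\end{equation}

\noindent\textbf{The tilt cannot be detected}: Fix $\nu\in(0,1)$ and let
$I(\bw,\tilde\bx)=\{i:o_i>\nu/\sqrt k\}$. This set has at most $Kk/\nu^2$
elements. By the Cauchy--Schwarz inequality, the sum in \eqref{eq:der} is at most
$\nu\sqrt k+K|\mathcal D(\bX)\cap I|^{1/2}$.

For each $\bx$ in the cell, the tilted PMF of $(\bW,\tilde\bX)$ given $\bx$ is at
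most $(|\mathcal X|/(\delta_0\tau))^k$ times the untilted PMF for the input
$\bu$, because the two product laws differ in only $k$ coordinates. The latter
PMF does not depend on $\bx$. So Lemma~\ref{lem:cells}(b) and a union bound over
the subsets of $I$ give
\begin{equation}\label{eq:plant}
\Pr\nolimits_\alpha\big(|\mathcal D(\bX)\cap I|\ge\nu^2k\big)
\le\Big[\frac{|\mathcal X|}{\delta_0\tau}\,2^{K/\nu^2}
(|\mathcal X|\beta)^{\nu^2}\Big]^k\to0,
\end{equation}
since $\beta^{\nu^2}/\tau\to0$. The right side of \eqref{eq:der} is thus at most
$K\nu+o(1)$. As $\nu$ is arbitrary, it tends to zero, uniformly in $\varphi$ and
$\alpha$.

Integrating over $\alpha$ shows that the laws of $(\bY,\tilde\bX)$ under
$\Pr_\alpha$ and $\Pr_0$ are at total variation distance $o(1)$. Also
$\E e^{\alpha S/\sigma}\to e^{\alpha^2/2}$, because $S$ has bounded independent
summands given $\bX$ and $\sigma\to\infty$. Therefore, for every $\alpha$,
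\[
\E\,\big|\E[e^{\alpha S/\sigma}|\bY,\tilde\bX]-e^{\alpha^2/2}\big|\to0 .
\]
By the continuity theorem, the conditional distribution function of $S/\sigma$
given $(\bY,\tilde\bX)$ converges uniformly to $\Phi$, in probability. The event
$\mathcal E$ and the variable $\Xi$ are fixed under this conditioning, so the
lemma follows.
\end{IEEEproof}

\subsection{Step 5: Combining the two terminals}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Only the converse remains. Fix $a,\epsilon>0$ and a sequence of codes satisfying
\eqref{eq:len}. The source is symmetric, so Steps 2--4 also apply to $g_2$, with
the same $c$, $\iota$ and $G$. We mark the resulting objects with the subscript
$Y$; thus $\mathcal F_Y$ is generated by $(\mathcal C_Y,\bX,\tilde\bY)$. Put
\[
t_*=\min(b_X+\kappa_X,\ b_Y+\kappa_Y),\qquad\Xi=\hat T-T+S_X+S_Y .
\]
Applying Lemma~\ref{lem:pack} to each encoder gives
\[
\Pr(|\hat T-T|\le a\Delta)\le
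\Pr\big(G\le t_*+\epsilon,\ |\Xi-S_X-S_Y|\le a\Delta\big)+o(1).
\]

We replace $S_X$ and $S_Y$ by independent normal variables, using three facts.
\begin{enumerate}
\item The variables $t_*,\sigma_X,\sigma_Y$ are measurable for both
$\mathcal F_X$ and $\mathcal F_Y$. Replacing $\bX$ by $\bU_X$, or $\bY$ by
$\bU_Y$, changes $G$ by $O(r/\sqrt n)=o(1)$. So $G$ is within $o(1)$ of a
variable measurable for either field.
\item The variable $\Xi-S_Y=\hat T-T(\bU_X,\bY)-\mu_X$ is
$\mathcal F_X$-measurable. Likewise $\Xi-S_X$ is $\mathcal F_Y$-measurable.
\item The variable $S_X$, and hence $\Xi$, is within $o(\Delta)$ in $L^2$ of an
$\mathcal F_Y$-measurable variable. Indeed,
$S_X+\mu_X=\sum_{i\in\mathcal D(\bX)}D_i(Y_i)$ for bounded functions $D_i$
determined by $\bX$. Replace $D_i(Y_i)$ by
$(D_i(\tilde Y_i)-\tau\bar D_i)/(1-\tau)$, where $\bar D_i$ is the uniform average
of $D_i$. Given $(\bX,\bY)$, the total change has mean zero and variance
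$O(\tau r)=o(\Delta^2)$.
\end{enumerate}
By the first two facts, Lemma~\ref{lem:clt} replaces $S_X$ by $\sigma_XN_1$. Now
condition on $N_1$. By all three facts, the same lemma for $g_2$ replaces $S_Y$
by $\sigma_YN_2$. Allowing for the approximations, we obtain
\begin{align}
\Pr(|\hat T-T|\le a\Delta)
&\le\Pr\big(G\le t_*+2\epsilon,\
|\Xi-\sigma_XN_1-\sigma_YN_2|\le(a+3\epsilon)\Delta\big)+o(1)\nonumber\\
&\le\E\big[\mathbf 1\{G\le t_*+2\epsilon\}\,
\Gamma_{a+3\epsilon}\big(2c(\kappa_X+\kappa_Y)\big)\big]+o(1).\label{eq:comb}
\end{align}
The second line uses \eqref{eq:sigma} and the fact that, among intervals of a
given length, the centered one has the largest normal probability.

We still have to rule out that the pair $(\kappa_X,\kappa_Y)$ adapts to $G$. Let
$\mathcal R=\mathcal A\times\mathcal B$ be any product set in
$\mathcal X^n\times\mathcal Y^n$, and let $\rho=1-2\theta$. Let $\Pi_l$ be the
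orthogonal projection onto the Fourier characters that involve exactly $l$
coordinates. Then
\[
P_\theta(\mathcal R)=\sum_l\rho^l\,
\langle\Pi_l\mathbf 1_{\mathcal A},\Pi_l\mathbf 1_{\mathcal B}\rangle .
\]
The coefficients have absolute sum at most one, and $|\rho|<1$. So
$P_\theta(\mathcal R)$ is locally Lipschitz in $\theta$, uniformly in $n$ and
$\mathcal R$. Since $G$ is affine in $T$, tilting by $e^{\alpha G}$ amounts to
moving $\theta$ by $O(n^{-1/2})$. Hence
$\E[e^{\alpha G}\mathbf 1_{\mathcal R}]=e^{\alpha^2V/2}P_\theta(\mathcal R)+o(1)$.
Apply the continuity theorem along any subsequence on which
$P_\theta(\mathcal R)$ stays away from zero. It gives
\begin{equation}\label{eq:rect}
\Pr(G\le g,\ \mathcal R)=\Phi(g/\sqrt V)\,P_\theta(\mathcal R)+o(1),
\end{equation}
and this is trivial when $P_\theta(\mathcal R)\to0$.

The event $\max(\kappa_X,\kappa_Y)\ge1/\epsilon$ contributes at most
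$\Gamma_{a+3\epsilon}(2c/\epsilon)$ to \eqref{eq:comb}. Cover its complement by
the finitely many disjoint product sets
$\{u\le\kappa_X<u+\epsilon\}\times\{v\le\kappa_Y<v+\epsilon\}$, where $u,v$ are
multiples of $\epsilon$ in $[0,1/\epsilon]$. On such a set put
$t=\min(b_X+u,b_Y+v)$. Then $t_*\le t+\epsilon$, $u\ge(t-b_X)^+$ and
$v\ge(t-b_Y)^+$. By \eqref{eq:rect},
\[
\limsup p_n(a)\le\Gamma_{a+3\epsilon}(2c/\epsilon)+\sup_t
\Phi\Big(\frac{t+3\epsilon}{\sqrt V}\Big)
\Gamma_{a+3\epsilon}\Big(2c\big[(t-b_X)^++(t-b_Y)^+\big]\Big).
\]
The function $\Phi$ is Lipschitz, and
$\Gamma_{a+3\epsilon}\le(1+3\epsilon/a)\Gamma_a$. Letting $\epsilon\to0$ gives
$\limsup p_n(a)\le F(a)$. The case $a=0$ follows because $p_n(0)\le p_n(a)$ and
$F(a)\to F(0)$ as $a\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor}]
By \eqref{eq:F}, $F(a)<1$ for every $a$, and $F(a)\to1$ as $a\to\infty$. The
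first fact gives necessity in part 1. The second shows that $p_n(a_n)\to1$
whenever $a_n\to\infty$, which gives sufficiency.

For part 2, every code has $\E(\hat T-T)^2\ge\Delta^2(1-p_n(1))$. For the upper
bound, run Step 1 with $t=K\sqrt{\ln n}$ and $u=v=t+1$. Then
$k=O(\sqrt{n/\ln n})=o(\sqrt n)$. For large $K$, Hoeffding's inequality gives
$\Pr(G>t-1)\le n^{-2}$. By \eqref{eq:dec}, the code then fails with probability
$O(n^{-2})$, and failures contribute $O(1)$ to the mean square error. The right
side of \eqref{eq:err} has mean square $O(k)$. Finally, the score of the data is
$(T-n\theta)/(\theta(1-\theta))$, and the score of the messages is its
conditional mean. So the loss of Fisher information equals
$\min_\psi\E(\hat T-T)^2/(\theta(1-\theta))^2$.
\end{IEEEproof}

\section{Extension}\label{sec:ext}
We first treat the $M$-ary family of~\cite{el}. After relabeling $Y$, it has $X$
uniform on $M$ symbols and $P(y|x)=\theta$ for each $y\ne x$. Put
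$p=(M-1)\theta$ and $\rho=1-M\theta$. Then $T=d(\bX,\bY)/(M-1)$, and
\begin{equation}\label{eq:M}
H=-(1-p)\ln(1-p)-p\ln\theta,\quad
V=p(1-p)\ln^2\frac{1-p}\theta,\quad
c=\frac{\theta(M+2-M^2\theta)}{(M-1)^2}.
\end{equation}

\begin{theorem}\label{thm:M}
Let $M\ge2$ be any integer, $0<\theta<1/(M-1)$ and $\theta\ne1/M$. Then
\eqref{eq:F} holds for all real $b_X,b_Y$ and all $a\ge0$, with the constants
in \eqref{eq:M}.
\end{theorem}

\begin{IEEEproof}
Given $X=x$ and $u\ne x$, the variable $\mathbf 1\{Y=x\}-\mathbf 1\{Y=u\}$ has
mean $\rho$ and variance $1-p+\theta-\rho^2=\theta(M+2-M^2\theta)$. This gives
\eqref{eq:A} with the stated $c$. Beyond \eqref{eq:A}, the converse used three
properties: the source is symmetric in $X$ and $Y$; $G$ is affine in $T$; and the
channel acts as $\rho^l$ on characters involving $l$ coordinates, with
$|\rho|<1$. All three hold here.

For achievability, write $M=p_1\cdots p_m$ as a product of primes, and identify
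the alphabet with $\prod_l\mathbb F_{p_l}$. Let $Z=Y-X$ have components
$Z^1,\dots,Z^m$. Let $R_l>0$ be the entropy of $Z^l$ given the components that
precede it, averaged over all $m!$ orders. Then $\sum_lR_l=H$. For a nonempty
proper subset $I$ of components,
\begin{equation}\label{eq:strict}
\sum_{l\in I}R_l>H(Z^I|Z^{I^c}).
\end{equation}
Indeed, every order gives the weak inequality, and an order that lists $I$ first
gives $H(Z^I)$. This is strictly larger, because the joint PMF of $(Z^I,Z^{I^c})$
is constant except in one entry and so is not a product.

Let $h$ apply independent random linear maps to the components, the $l$th having
a target space of size $\exp(nR_l+t\sqrt n/m+O(1))$. Encode as in Step 1, with
group addition in place of $\oplus$; the analysis of the encoders is unchanged.
Terminal $C$ subtracts the two entries and decodes $\bZ'=\bZ+\bE_Y-\bE_X$ by
minimum entropy. Competitors that differ from $\bZ'$ in all $m$ components are
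covered by \eqref{eq:dec}. Consider those that differ in exactly a proper subset
$I$. They agree with $\bZ'$ on $I^c$, so their empirical conditional entropy
given $I^c$ is at most that of $\bZ'$. With probability tending to one, there are
at most $\exp(nH(Z^I|Z^{I^c})+o(n))$ of them. Each collides with probability
$\exp(-n\sum_{l\in I}R_l+o(n))$, so by \eqref{eq:strict} they are negligible.

If the decoded sequence has weight $w$, output $\hat T=(w-k\hat\rho)/(M-1)$,
where $\hat\rho=1-Mw/((M-1)n)$. A coordinate altered by exactly one terminal
changes the weight by a variable with mean $\rho$ and variance $(M-1)^2c$. The
argument following \eqref{eq:err} now applies, and $k=0$ again handles $a=0$.
\end{IEEEproof}

We next drop the symmetry and give terminal $C$ the sequence $\bY$ itself, so
that only $g_1$ is constrained in \eqref{eq:len}. Terminal $A$ can now see part
of the fluctuation of $G$ in its own type, and it should adapt to it.
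Type-dependent coding plays a similar role in~\cite{lili}. Put
\[
V_1=\Var\,\E[-\ln P(X|Y)\,|\,X],\qquad V_2=\E\,\Var[-\ln P(X|Y)\,|\,X].
\]
Note that $V_2>0$ exactly when $X$ and $Y$ are dependent.

\begin{theorem}\label{thm:side}
Assume \eqref{eq:A}, let $X$ and $Y$ be dependent, and let terminal $C$ observe
$\bY$. For all real $b_X$ and all $a\ge0$,
\[
\lim_{n\to\infty}p_n(a)=\E\,f_a\big(b_X-\sqrt{V_1}\,N\big),\qquad
f_a(z)=\sup_{\kappa\ge0}\Phi\Big(\frac{z+\kappa}{\sqrt{V_2}}\Big)\Gamma_a(2c\kappa).
\]
\end{theorem}

\begin{IEEEproof}
The variable $G_1=\E[G|\bX]$ depends only on the type of $\bX$, and it converges
in law to $\sqrt{V_1}N$. By the Berry--Esseen theorem, the conditional
distribution function of $(G-G_1)/\sqrt{V_2}$ given $\bX$ tends uniformly to
$\Phi$, in probability.

For the converse with $a>0$, apply Lemmas~\ref{lem:pack} and~\ref{lem:clt} to
$g_1$ alone, as in \eqref{eq:comb}. Then condition on $\bX$, which determines
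$\kappa_X$. This gives
\begin{align*}
p_n(a)&\le\E\big[\mathbf 1\{G\le b_X+\kappa_X+2\epsilon\}\,
\Gamma_{a+\epsilon}(2c\kappa_X)\big]+o(1)\\
&\le\E f_{a+\epsilon}(b_X+2\epsilon-G_1)+o(1).
\end{align*}
The functions $f_a$ are bounded and uniformly Lipschitz. Let $n\to\infty$ and then
$\epsilon\to0$. The case $a=0$ follows by letting $a\to0$.

For achievability, let $(x_*,u_*)$ attain the minimum in \eqref{eq:A}. Fix
$\epsilon>0$ and a finite set $\mathcal K\subset[0,\infty)$. Terminal $A$ first
sends its type, using $O(\ln n)$ nats. Both ends select the
$\kappa\in\mathcal K$ that is best in the definition of $f_a(b_X-G_1)$, and put
$k=\lceil2\kappa\Delta^2\rceil$. For each $\kappa$, every sequence has an
independent uniform label in
$\{1,\dots,\lceil e^{nH+(b_X+\kappa-\epsilon)\sqrt n}\rceil\}$. Call a label
\emph{short} if it is at most $e^{nH+(b_X-\epsilon/2)\sqrt n}$.

Terminal $A$ scans, in random order, the sequences obtained from $\bX$ by turning
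$k$ symbols $x_*$ into $u_*$. It sends the first short label that it meets. With
probability tending to one there are at least $n^{k/2}\ge e^{\kappa\sqrt n}$
candidates, and the scan succeeds. The selected sequence $\bU$ is uniform among
the candidates, given $(\bX,\bY)$.

Terminal $C$ looks for a sequence $\bu$ with this label and with
$-\ln P(\bu|\bY)\le nH+(b_X+\kappa-2\epsilon)\sqrt n$. Given the scan, every other
label is either known not to be short or still uniform. So a wrong sequence
qualifies with probability at most $e^{-\epsilon\sqrt n}$. For large $n$, the
sequence $\bU$ qualifies whenever $G\le b_X+\kappa-3\epsilon$. The output is
\[
\hat T=T(\bU,\bY)+k\,\E[s(x_*,Y)-s(u_*,Y)\,|\,X=x_*].
\]
Given $(\bX,\bU)$, the error $\hat T-T$ is a sum of $k$ i.i.d.\ centered
variables with variance $c$. Up to $o(1)$, $G$ depends only on the other
coordinates. Hence
\[
\liminf p_n(a)\ge\E\max_{\kappa\in\mathcal K}
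\Phi\Big(\frac{b_X-\sqrt{V_1}N+\kappa}{\sqrt{V_2}}\Big)\Gamma_a(2c\kappa)-K\epsilon .
\]
Let $\epsilon\to0$, and let $\mathcal K$ increase to the nonnegative rationals.
\end{IEEEproof}

For $a=0$ the limit is $\Phi(b_X/\sqrt{V_1+V_2})$. Under the assumptions of
Theorem~\ref{thm:side}, computing the single number $T$ exactly thus has the same
dispersion as recovering all of $\bX$.

\section{Numerical Results}\label{sec:num}
When both rates equal $H$, the limits for all the symmetric sources above reduce
to one curve. With $\alpha=a/(4c\sqrt V)^{1/2}$ and $x=t/\sqrt V$, formula
\eqref{eq:F} becomes, for $a>0$,
\[
F=\sup_{x>0}\Phi(x)\big(2\Phi(\alpha/\sqrt x)-1\big).
\]
Its values, rounded to two decimals, are as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$\alpha$&0&1&2&3&4\\\hline
$F$&0.50&0.58&0.84&0.94&0.98
\end{tabular}
\end{center}
The first column is the best that a scheme can do if it insists on recovering the
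sufficient statistic. The other columns show the gain from giving up exact
recovery. These numbers are limits. The error terms in our proofs decay very
slowly, and we do not claim that the table is accurate at moderate $n$.

\section{Conclusion}\label{sec:concl}
For dependent binary and $M$-ary symmetric sources, we have found the exact
asymptotic tradeoff between message length and closeness to the centralized
estimate, in a window of width $\sqrt n$ around the K\"orner--Marton rate. We have
also found it for the families satisfying the assumptions of
Theorem~\ref{thm:side} when one source is uncompressed. Two questions remain
open. Our results are sharp in probability, but the bounds on the mean square gap
in Corollary~\ref{cor} differ by a factor $\sqrt{\ln n}$. For asymmetric families
with both sources compressed, we have not determined the limit.

\begin{thebibliography}{99}
\bibitem{han} T.~S. Han and S.~Amari, ``Statistical inference under multiterminal
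data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{el} M.~El Gamal and L.~Lai, ``Are Slepian-Wolf rates necessary for
distributed parameter estimation?'' arXiv:1508.02765, 2015.
\bibitem{el2} M.~El Gamal and L.~Lai, ``On rate requirements for achieving the
centralized performance in distributed estimation,'' \emph{IEEE Trans. Signal
Process.}, vol.~65, 2017.
\bibitem{km} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of
binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{csiszar} I.~Csisz\'ar, ``Linear codes for sources and source networks:
Error exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, 1982.
\bibitem{sw} D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated
information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.
\bibitem{ac} R.~Ahlswede and I.~Csisz\'ar, ``To get a bit of information may be as
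hard as to get full information,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.
\bibitem{kw1} S.~Kuzuoka and S.~Watanabe, ``A dichotomy of functions in
distributed coding: An information spectral approach,'' arXiv:1408.5971, 2014.
\bibitem{kw2} S.~Kuzuoka and S.~Watanabe, ``On distributed computing for functions
with certain structures,'' arXiv:1602.08204, 2016.
\bibitem{cr} A.~Chakrabarti and O.~Regev, ``An optimal lower bound on the
communication complexity of Gap-Hamming-Distance,'' \emph{SIAM J. Comput.},
vol.~41, 2012.
\bibitem{hlps} U.~Hadar, J.~Liu, Y.~Polyanskiy, and O.~Shayevitz, ``Communication
complexity of estimating correlations,'' arXiv:1901.09100, 2019.
\bibitem{cwy} J.~Chen, S.~Watanabe, and L.~Yu, ``A sharp Fisher-information
inequality for Boolean pairs: Proof of the Amari--Kobayashi conjecture,''
arXiv:2610.39355, 2026.
\bibitem{tk} V.~Y.~F. Tan and O.~Kosut, ``On the dispersions of three network
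information theory problems,'' arXiv:1201.3901, 2012.
\bibitem{lili} X.~Li and C.~T. Li, ``New second-order achievability bounds for
coding with side information via type deviation convergence,'' arXiv:2510.20241,
2025.
\bibitem{zhou} L.~Zhou, ``Exact second-order asymptotics for the discrete
Wyner--Ziv problem,'' arXiv:2610.11998, 2026.
\bibitem{kp} D.~Krithivasan and S.~S. Pradhan, ``Distributed source coding using
Abelian group codes: A new achievable rate-distortion region,'' \emph{IEEE Trans.
Inf. Theory}, vol.~57, 2011.
\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for
the sunflower lemma,'' \emph{Ann. of Math.}, vol.~194, 2021.
\bibitem{mnsz} E.~Mossel, J.~Niles-Weed, N.~Sun, and I.~Zadik, ``A second moment
proof of the spread lemma,'' arXiv preprint, 2022.
\bibitem{gl} O.~Goldreich and L.~A. Levin, ``A hard-core predicate for all one-way
functions,'' in \emph{Proc. STOC}, 1989.
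\bibitem{curtiss} J.~H. Curtiss, ``A note on the theory of moment generating
functions,'' \emph{Ann. Math. Statist.}, vol.~13, 1942.
\end{thebibliography}
\end{document}
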